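\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Etop}{E_{\mathrm{top}}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\begin{document}
\title[Reversal of spectral alignment]{Reversal of spectral alignment for stochastic gradient descent in high-dimensional classification}
\author{Claude}
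\date{Autonomous unpublished manuscript}

\begin{abstract}
For high-dimensional Gaussian mixtures with small noise, stochastic gradient descent (SGD) with fixed weight decay is known to align with the top outlier eigenspaces of the Hessian and gradient matrices. We ask what becomes of this alignment when the weight decay is removed, and prove that it reverses. For softmax classification of $k$ balanced classes with orthonormal means, at every signal-to-noise ratio, SGD with a small step size ends up aligned with the \emph{bottom} eigenvector of both matrices. For any linearly independent unit means, exactly half of the $k(k-1)$ outliers of the normalized Hessian end below the bulk. At small noise we find the sharp exponential rate of weight decay at which alignment is lost. For orthonormal means the gradient matrix reverses strictly earlier than the Hessian, so there is a phase in which the SGD is a right outlier of one matrix and a left outlier of the other. Orthogonality to the top eigenspaces extends to the first layer of ReLU networks of any depth with near-Bayes loss and polynomially bounded weights.
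\end{abstract}

\maketitle

\section{Introduction}

The Hessian of a trained classifier typically has a bulk of small eigenvalues and a few large outliers \cite{Sagun,Papyan}, and gradient methods are observed to concentrate on the outlier directions \cite{GRD}. The second moment matrix of the gradient, or \emph{G-matrix}, often has nearly the same top eigenspace \cite{LK}, although the two matrices can differ substantially in general \cite{KBH}.

Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} proved a version of this picture for mixtures of $k$ Gaussians with covariance $I_d/\lambda$. They showed that after order $d$ steps of online SGD, each row of a softmax classifier lies close to the span of the top $k$ eigenvectors of its block of the Hessian, and likewise of the G-matrix. In their theorem the weight decay $\beta>0$ is fixed and $\lambda$ is then taken large. The weights therefore stay bounded, and the classifier remains uncertain about a typical sample. The minimizer of the cross-entropy itself has norm of order $\lambda$, and is uncertain only about rare samples. This suggests the question studied here:
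\begin{quote}
\emph{If the weight decay is weakened until the SGD can fit the mixture, with which part of the spectrum does it align?}
\end{quote}

The closest subsequent work is \cite{BGHJ2}. It gives exact equations for the bulk and outliers of diagonal blocks, at given summary statistics and for any $\lambda$ and sample ratio. Consequences are derived there at initialization, early in training, and at a fixed parameter for large $\lambda$. Eigenvalues to the left of the bulk are known in single-index models: Liao and Mahoney \cite{LM} found such spikes, and in binary logistic regression with centered Gaussian design the Fisher information is smallest along the true parameter (see e.g., \cite{CLM}). In the multiclass setting, \cite{Papyan} identified the class and cross-class structure of the large eigenvalues, \cite{AMS} computed the bulk at the empirical minimizer for Gaussian design, and \cite{Arj} used symmetry to study Hessians of networks, including Bayes-optimal ones for Gaussian mixtures. The experiments of \cite{SBAD} relate top eigenvectors to pieces of the decision boundary. To our knowledge, these works do not determine how many outliers lie on each side of the bulk after training, where the multiclass iterate sits among them, or where the alignment of \cite{BGHJ} ends.

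\subsection{Our contributions}
We prove the following for balanced mixtures.
\begin{enumerate}
\item For orthonormal means and every $k$ and $\lambda$, unregularized SGD aligns with the eigenvector of the \emph{smallest} eigenvalue of the Hessian and G-matrices (Theorem~\ref{thm:bottom}).
\item For any linearly independent unit means and every $\lambda$, the Hessian has $k(k-1)$ outliers at the origin, all to the right of the bulk. After training, exactly $\binom k2$ are on the right and $\binom k2$ on the left (Theorem~\ref{thm:half}).
\item Let $\beta=e^{-s\lambda}$ with $\lambda$ large, and let $\Delta$ be the minimal distance between means. The alignment with the top Hessian eigenspace tends to $1$ if $s<\Delta^2/8$ and to $0$ if $s>\Delta^2/8$ (Theorem~\ref{thm:threshold}). For orthonormal means this threshold is $1/4$, whereas that of the G-matrix is $3/16$. The same two transitions occur in time along unregularized training (Theorem~\ref{thm:phases}).
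\item In a bias-free ReLU network of any depth with near-Bayes loss and polynomially bounded weights, the first layer is almost orthogonal to the top eigenspaces of its population blocks. This covers weakly regularized minimizers for the XOR mixture (Theorem~\ref{thm:deep}).
\end{enumerate}
The first two results involve no expansion in $\lambda$. They come from a log-concavity property of the data distribution when it is weighted by the uncertainty of the Bayes classifier.

\section{Main Results}

As in \cite{BGHJ}, the \emph{alignment} of a vector $v$ with a subspace $E$ is $\rho(v,E)=\|P_Ev\|/\|v\|$, and $v$ \emph{lives in} $E$ up to error $\varepsilon$ if $\rho(v,E)\ge1-\varepsilon$. For a positive semidefinite operator $A$ we write $A[u]=\langle u,Au\rangle$, and $E_k(A)$ for the span of its top $k$ eigenvectors.

\subsection{Classifying linearly independent mixture models}\label{s:linear}

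\subsubsection{Data model}
Fix $k\ge2$ and linearly independent unit vectors $\mu_1,\dots,\mu_k\in\R^d$ whose Gram matrix does not depend on $d$. A sample consists of a uniform label $y\in[k]$, also viewed as a one-hot vector, and $Y=\mu_y+Z$ with $Z\sim\cN(0,I_d/\lambda)$. For $x\in\R^{k\times d}$ with rows $x^a$, set
\[
\pi_a=\frac{e^{x^a\cdot Y}}{\sum_be^{x^b\cdot Y}},\qquad L(x;y,Y)=-\log\pi_y,\qquad \Phi(x)=\E L(x;y,Y).
\]
Adding a common vector to all rows does not change $L$, and such directions lie in the kernel of the matrices below. We discard them and work on $\cX=\{x:\sum_ax^a=0\}$. Online SGD with step size $\delta$ and weight decay $\beta\ge0$ is
\[
x_\ell=x_{\ell-1}-\delta\big(\nabla L(x_{\ell-1};y^\ell,Y^\ell)+\beta x_{\ell-1}\big).
\]
We take $x_0\in\cX$ independent of the data, with $\|x_0\|\le k$ with probability $1-o_d(1)$. This includes $x_0=0$ and the $\cN(0,I_d/d)$ initialization with its row average subtracted.

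The empirical Hessian $\widehat H(x)$ and G-matrix $\widehat G(x)$ are the averages of $\nabla^2L$ and $(\nabla L)^{\otimes2}$ over $M$ i.i.d.\ samples, which may be test or training samples. We regard them as operators on $\cX$, and write $H(x),G(x)$ for their population versions. The associated \emph{bulk operators} are
\[
B^H(x)=\lambda^{-1}\E[\diag\pi-\pi^{\otimes2}]\otimes I_d,\qquad B^G(x)=\lambda^{-1}\E[(y-\pi)^{\otimes2}]\otimes I_d.
\]
Let $\cS\subset\cX$ consist of the matrices with rows in $\Span(\mu_1,\dots,\mu_k)$, so that $\dim\cS=k(k-1)$. For $x\in\cS$ and $A\in\{H,G\}$, the operators $A(x)$ and $B^A(x)$ agree on $\cS^\perp$. To \emph{normalize} $A(x)$ or $\widehat A(x)$ is to multiply it on both sides by $B^A(x)^{-1/2}$, which moves the bulk to $1$. For orthonormal means, $B^A$ is a scalar at the limit of the SGD, so there the normalization is only a rescaling.

\begin{defn}
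A statement holds \emph{at the end of training} if there are $c_0,\alpha_0,T_0>0$, depending on all fixed parameters but not on $d$, with the following property. If $\delta\le c_0/d$, $M\ge\alpha_0d$, and $T_f>T_0$ is fixed, then with probability $1-o_d(1)$ the statement holds for all $\ell\in[T_0\delta^{-1},T_f\delta^{-1}]$.
\end{defn}

\subsubsection{Results and discussion}
We begin with no weight decay.

\begin{thm}\label{thm:bottom}
Let the means be orthonormal, $\beta=0$, and $\lambda>0$. There is $\gamma>0$ such that for every $\varepsilon>0$ the following holds at the end of training, for both $A=H$ and $A=G$. The smallest eigenvalue of $\widehat A(x_\ell)$ is simple and at distance at least $\gamma$ from the rest of the spectrum, and $x_\ell$ lives in its eigenspace up to error $\varepsilon$.
\end{thm}

For general means we can count the outliers on each side of the bulk.

\begin{thm}\label{thm:half}
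Let $\beta=0$ and $\lambda>0$. There is $\gamma>0$ such that for every $\varepsilon\in(0,\gamma)$, at the end of training, the normalizations of $\widehat H(x_\ell)$ and $\widehat G(x_\ell)$ each have
\[
\tbinom k2\text{ eigenvalues above }1+\gamma,\qquad \tbinom k2\text{ eigenvalues below }1-\gamma,
\]
and all other eigenvalues in $[1-\varepsilon,1+\varepsilon]$. The normalization of $H(x)$ has $k(k-1)$ eigenvalues above $1$ at $x=0$, and at least $\binom k2$ at every $x\in\cX$.
\end{thm}

Training from the origin thus sends through the bulk as many outliers as possible. The other half are held on the right by the infinitesimal rotations of the weights; see Lemma~\ref{lem:rotation}. For a direct comparison with \cite{BGHJ}, we record what happens in the diagonal blocks, where fixed weight decay gives alignment close to $1$.

\begin{cor}\label{cor:block}
Let the means be orthonormal and $\beta=0$. For every $\varepsilon>0$ and all large $\lambda$, at the end of training,
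\[
\Big|\rho\big(x_\ell^c,E_k(\widehat A_{cc}(x_\ell))\big)-\Big(1-\frac2k\Big)\Big|\le\varepsilon\qquad\text{for all }c\in[k],\ A\in\{H,G\}.
\]
\end{cor}

We next locate the transition between the two behaviors. Set
\[
\Delta=\min_{a\ne b}\|\mu_a-\mu_b\|,\qquad s_*=\Delta^2/8,
\]
so that $s_*$ is the exponential rate of the Bayes error. Let $\Etop(A)$ be the span of the eigenvectors of $A$ with eigenvalue at least $\lambda^{-1/2}\|A\|_\op$.

\begin{thm}\label{thm:threshold}
Fix $s\in(0,\infty]\setminus\{s_*\}$ and let $\beta=e^{-s\lambda}$. There are $c,C>0$ such that for all large $\lambda$, at the end of training:
\begin{enumerate}
\item if $s<s_*$, then $\rho(x_\ell,\Etop(\widehat H(x_\ell)))\ge1-C\lambda^{-c}$;
\item if $s>s_*$, then $\rho(x_\ell,\Etop(\widehat A(x_\ell)))\le C\lambda^{-3/4}$ for $A\in\{H,G\}$.
\end{enumerate}
For each of these matrices, all but $k(k-1)$ eigenvalues are at most $C/\lambda$ times the largest, so $\Etop$ consists of outliers.
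\end{thm}

Item (1) is false for the G-matrix, as the orthonormal case shows. There $s_*=1/4$.

\begin{thm}\label{thm:phases}
Let the means be orthonormal, $s\in(0,\infty)\setminus\{\frac3{16},\frac14\}$, $\beta=e^{-s\lambda}$, and $\lambda$ large. For $A\in\{H,G\}$ there are $b^A,r^A>0$, independent of $d$, such that for every $\varepsilon>0$ the following holds at the end of training. All but at most $k(k-1)$ eigenvalues of $\widehat A(x_\ell)$ are within $\varepsilon$ of $b^A$, and
\[
\|\widehat A(x_\ell)x_\ell-r^Ab^Ax_\ell\|\le\varepsilon\|x_\ell\|.
\]
The ratios $r^A$ of this approximate eigenvalue to the bulk satisfy
\[
\begin{array}{c|ccc}
 & s<\frac3{16} & \frac3{16}<s<\frac14 & s>\frac14\\[2pt]\hline
r^H & \gtrsim\lambda & \gtrsim\lambda & \lesssim1/\lambda\\
r^G & \gtrsim\lambda & \lesssim1/\lambda & \lesssim1/\lambda
\end{array}
\]
The same conclusions hold for $\beta=0$ and $x_0=0$ at step $\ell=\lfloor e^{s\lambda}\delta^{-1}\rfloor$, with probability $1-o_d(1)$, provided $\delta d$ and $d/M$ are below small enough constants.
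\end{thm}

The two thresholds differ because the Hessian weights a sample of margin $U$ by about $e^{-U}$ and the G-matrix by about $e^{-2U}$. As the weights grow, the samples that dominate the G-matrix reach the decision boundary first.

\subsection{Multilayer networks}\label{s:deep}
Now let the $k$ unit means be merely distinct, and let the label $y$ be a nonconstant function of the mixture component. Let $\Delta$ be the minimal distance between means with different labels, and assume $\Delta<2$. Again set $s_*=\Delta^2/8$, and let $\Phi_*$ be the cross-entropy of the Bayes posterior. We take $\pi$ to be the softmax of
\[
h(Y)=W_D\,g(\cdots W_2\,g(WY)),\qquad g(z)=z\vee0,
\]
with arbitrary widths and depth $D\ge1$. Let $H_{WW}$ and $G_{WW}$ be the expectations of the first-layer blocks of $\nabla^2L$ and $(\nabla L)^{\otimes2}$, computed with $g'(0)=0$ and, as in \cite{BGHJ}, with $g''=0$.

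\begin{thm}\label{thm:deep}
Fix $s>s_*$ and $p\ge1$. There are $C,\lambda_0$, independent of $d$ and of the architecture, such that the following holds for $\lambda\ge\lambda_0$. If
\begin{equation}\label{eq:nearBayes}
\Phi\le\Phi_*+e^{-s\lambda}\qquad\text{and}\qquad\|W\|\,\|W_2\|\cdots\|W_D\|\le\lambda^p,
\end{equation}
then for $A\in\{H_{WW},G_{WW}\}$,
\[
A[W]\le C\lambda^{-2}\|A\|_\op\|W\|^2,\qquad\rho(W,\Etop(A))\le C\lambda^{-3/4}.
\]
In particular, consider the XOR mixture, with label $1$ on $\pm\mu$ and $0$ on $\pm\nu$ for orthonormal $\mu,\nu$, and two-layer networks $h=(v\cdot g(WY),0)$ of any width $K\ge4$. For fixed $s\in(\frac14,\frac12]$, these bounds hold at every global minimizer of $\Phi+\frac12e^{-s\lambda}(\|v\|^2+\|W\|^2)$.
\end{thm}

\begin{rem}
Theorem~\ref{thm:deep} concerns population matrices, and we do not prove that SGD reaches such networks when $D\ge2$. In Section~\ref{s:linear}, the choice $\delta=c_0/d$ uses a number of samples linear in $d$, but $c_0,\alpha_0,T_0$ depend on $\lambda$ and $\varepsilon$. We do not determine the smallest ratio $M/d$ at which the left outliers detach from the bulk.
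\end{rem}

\subsection{Outline and ideas of proof}
\begin{enumerate}
\item In Section~\ref{s:Bayes} we write the Hessian at the Bayes classifier as a sum over pairs of classes. Each pair contributes the second moment of a measure that is more log-concave than the noise, and hence at most one right outlier. Rotations give the matching lower bound. A correlation inequality for these measures identifies the bottom eigenvector.
\item In Section~\ref{s:large} we take $\lambda$ large. Above the critical weight decay, the stationarity equation forces the minimizer into the top eigenspace. Below it, both matrices are dominated by samples at which the two largest logits are comparable, and rescaling the weights barely affects these samples.
\item Sections~\ref{s:SGD}--\ref{s:conc} transfer these facts to the SGD and the empirical matrices by standard arguments. Section~\ref{s:proofs} concludes.
\end{enumerate}

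\subsection{Global notation}
Vectors and weight matrices carry the Euclidean (Frobenius) norm. We write $u^{ab}=u^a-u^b$, $p_a$ for the density of $\cN(\mu_a,I_d/\lambda)$, $\bar p=k^{-1}\sum_ap_a$, and $\sigma$ for the sigmoid. Constants never depend on $d$. In Theorems~\ref{thm:threshold}--\ref{thm:deep} and Sections~\ref{s:large} and~\ref{s:proofs}, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on the Gram matrix and the fixed exponents, and $o(1)$ refers to $\lambda\to\infty$.

\section{Analysis of the population matrices: the Bayes classifier}\label{s:Bayes}

\subsection{Preliminary calculations}
This section is in the setting of Section~\ref{s:linear}, with $\lambda>0$ arbitrary. Differentiating the loss gives
\begin{gather}
\langle\nabla\Phi,u\rangle=-\E[(y-\pi)\cdot uY],\qquad G[u]=\E[((y-\pi)\cdot uY)^2],\label{eq:grad}\\
H[u]=\E\Var_\pi(uY)=\sum_{a<b}\E[\pi_a\pi_b(u^{ab}\cdot Y)^2],\qquad B^H[u]=\frac1\lambda\sum_{a<b}\E[\pi_a\pi_b]\|u^{ab}\|^2.\label{eq:H}
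\end{gather}
If $x\in\cS$, the part of $Y$ orthogonal to the means is a centered Gaussian, independent of $y$, $\pi$ and the rest of $Y$. Hence $\nabla\Phi(x)\in\cS$, the operators $A(x)$ and $B^A(x)$ preserve $\cS$ and agree on $\cS^\perp$, and their restrictions to $\cS$ do not depend on $d$.

Define $x_*\in\cS$ by $x_*^a=\lambda(\mu_a-k^{-1}\sum_b\mu_b)$. At $x_*$, the vector $\pi$ is the conditional law of $y$ given $Y$. So $x_*$ minimizes $\Phi$, with value $\Phi_*$, and
\begin{equation}\label{eq:HG}
H(x_*)=G(x_*),\qquad B^H(x_*)=B^G(x_*).
\end{equation}

\begin{lem}\label{lem:convex}
For each $R$ there is $\gamma_R>0$ such that $H(x)\succeq\gamma_R$ on $\cX$ whenever $\|x\|\le R$. For $\beta\ge0$, the function $\Phi_\beta=\Phi+\frac\beta2\|\cdot\|^2$ has a unique minimizer $x(\beta)$ in $\cX$. It lies in $\cS$, and
\begin{equation}\label{eq:path}
\|x(\beta)\|\le\|x_*\|\le\sqrt k\,\lambda,\qquad\Phi(x(\beta))\le\Phi_*+k\beta\lambda^2.
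\end{equation}
\end{lem}

\begin{proof}
For a unit vector $u\in\cX$ we have $\sum_{a<b}\|u^{ab}\|^2=k$, so some $\|u^{ab}\|^2\ge1/k$. Then $u^{ab}\cdot Y$ has bounded density, and $|u^{ab}\cdot Y|\ge c$ with probability at least $3/4$. By Markov's inequality, $\|xY\|\le C$ with probability at least $3/4$, and on that event $\pi_a\pi_b$ is bounded below. This and \eqref{eq:H} give the first claim, and uniqueness follows. A minimizer over $\cS$ exists and is a critical point in $\cX$, because $\nabla\Phi_\beta$ preserves $\cS$. Finally, \eqref{eq:path} follows from $\Phi_\beta(x(\beta))\le\Phi_\beta(x_*)$ and $\Phi\ge\Phi_*$.
\end{proof}

\subsection{Counting the outliers}
The first lemma holds throughout the parameter space.

\begin{lem}\label{lem:rotation}
For every $x\in\cX$, the form $H(x)-B^H(x)$ is positive definite on
\[
\cS_+(x)=\{u\in\cS:ux^T+xu^T=0\}.
\]
This space has dimension at least $\binom k2$, and $\cS_+(0)=\cS$.
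\end{lem}

\begin{proof}
The matrix $ux^T+xu^T$ is symmetric and annihilates the all-ones vector. Its vanishing therefore imposes at most $\binom k2$ linear conditions, which gives the dimension bound.

Let $F(h)=\log\sum_ie^{h_i}$, with partial derivatives $F_{ij},F_{ijl}$ evaluated at $xY$. Write $\E_a$ for expectation given $y=a$. Let $u\in\cS_+(x)$ and $\xi=uZ$. The matrix $Q_{il}=\Cov(\xi_i,(xZ)_l)=(ux^T)_{il}/\lambda$ is antisymmetric, so $\sum_{i,l}Q_{il}F_{ijl}=0$. Gaussian integration by parts in $\xi_i$ then gives
\[
\sum_i\E_a[F_{ij}\xi_i]=0,\qquad\sum_{i,j}\E_a[F_{ij}\xi_i\xi_j]=\frac1\lambda\sum_{i,j}(uu^T)_{ij}\E_a[F_{ij}].
\]
Expanding $uY=u\mu_a+\xi$ in $H[u]=\E\big[\nabla^2F[uY]\big]$, we obtain
\[
H[u]-B^H[u]=\frac1k\sum_a\E_a\Var_\pi(u\mu_a).
\]
Each $u\mu_a$ has coordinate sum zero, and they do not all vanish unless $u=0$. The right side is thus positive for $u\neq0$.
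\end{proof}

For the rest of this section $x=x_*$. Let $w_{ab}=\E[\pi_a\pi_b]$, and let $\nu_{ab}$ be the probability measure with density $\bar p\,\pi_a\pi_b/w_{ab}$. The mixture density cancels one of the two softmax denominators:
\begin{equation}\label{eq:nu}
\nu_{ab}(dY)\propto\exp\Big(-\frac\lambda2\|Y\|^2+\lambda(\mu_a+\mu_b)\cdot Y-\log\sum_ce^{\lambda\mu_c\cdot Y}\Big)dY.
\end{equation}
Denote its mean and covariance by $m_{ab}$ and $\Sigma_{ab}$. Then \eqref{eq:H} reads
\begin{equation}\label{eq:pairs}
H[u]=\sum_{a<b}w_{ab}\big((u^{ab}\cdot m_{ab})^2+\Sigma_{ab}[u^{ab}]\big),\qquad B^H[u]=\sum_{a<b}w_{ab}\frac{\|u^{ab}\|^2}\lambda.
\end{equation}
Since the gradient of the exponent in \eqref{eq:nu} has mean zero,
\begin{equation}\label{eq:mean}
m_{ab}=\mu_a+\mu_b-\sum_c\E_{\nu_{ab}}[\pi_c]\,\mu_c.
\end{equation}
We use the Brascamp--Lieb inequality \cite{BL} in the following form. If $\nu\propto e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$, then $\Var_\nu(z\cdot Y)\le\E_\nu[z\cdot(\nabla^2V)^{-1}z]$ for every vector $z$.

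\begin{lem}\label{lem:BL}
If $0\ne z\in\Span(\mu_1,\dots,\mu_k)$ and $z\cdot m_{ab}=0$, then $\Sigma_{ab}[z]<\|z\|^2/\lambda$.
\end{lem}

\begin{proof}
For \eqref{eq:nu} we have $\nabla^2V=\lambda I+\lambda^2\Cov_{c\sim\pi}(\mu_c)$. Hence $\Sigma_{ab}[z]\le\|z\|^2/\lambda$, and the inequality is strict unless $z\cdot\mu_c$ takes the same value for all $c$. In that case, \eqref{eq:mean} shows that the common value is $z\cdot m_{ab}=0$, which forces $z=0$.
\end{proof}

\begin{prop}\label{prop:signature}
The normalization of $H(x_*)$ has exactly $\binom k2$ eigenvalues above $1$ and exactly $\binom k2$ below $1$.
\end{prop}

\begin{proof}
By \eqref{eq:pairs} and Lemma~\ref{lem:BL}, the form $H-B^H$ is negative definite on
\[
\{u\in\cS:u^{ab}\cdot m_{ab}=0\text{ for all }a<b\},
\]
which has dimension at least $\binom k2$. By Lemma~\ref{lem:rotation} it is positive definite on a subspace of dimension at least $\binom k2$. As $\dim\cS=2\binom k2$, its signature on $\cS$ is $(\binom k2,\binom k2)$. The operator $H-B^H$ vanishes on $\cS^\perp$, and Sylvester's law of inertia finishes the proof.
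\end{proof}

\subsection{The bottom eigenvector}
For orthonormal means we can find the direction in which $\nu_{ab}$ is most concentrated.

\begin{lem}\label{lem:cov}
If the means are orthonormal, the smallest eigenvalue of $\Sigma_{ab}$ is simple, with eigenvector $\mu_a-\mu_b$.
\end{lem}

\begin{proof}
Take $(a,b)=(1,2)$. Orthogonally to the means, $\Sigma_{12}$ equals $1/\lambda$. On their span it equals $\lambda^{-2}\Cov(\xi)$, where $\xi=(\lambda\mu_c\cdot Y)_{c}$ has density proportional to
\[
\frac{e^{-\|\xi\|^2/2\lambda+\xi_1+\xi_2}}{\sum_ce^{\xi_c}}=\int_\R\exp\Big(-\frac{\|\xi\|^2}{2\lambda}+\xi_1+\xi_2+\tau-\sum_ce^{\xi_c+\tau}\Big)d\tau.
\]
Regard the integrand as a joint density of $(\xi,\tau)$. Given $\tau$, the $\xi_c$ are independent. Let $\psi(\tau)$ be the mean of the density proportional to $\exp(-z^2/2\lambda-e^{z+\tau})$. Then $\E[\xi_c\mid\tau]$ equals $\psi(\tau)$ for $c\ge3$, and $\lambda+\psi(\tau+\lambda)$ for $c=1,2$.

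We claim that $\psi'<0$ and $\psi''<0$. The variable $\eta=z+\tau$ has density proportional to $e^{-V}$, with $V(\eta)=(\eta-\tau)^2/2\lambda+e^\eta$. This is an exponential family in $\tau/\lambda$. Writing $\kappa_2,\kappa_3$ for its cumulants, we have
\[
\psi'=\kappa_2/\lambda-1,\qquad\psi''=\kappa_3/\lambda^2.
\]
Brascamp--Lieb gives $\kappa_2<\lambda$. The sign of $\kappa_3$ is a one-dimensional inequality in the spirit of \cite{EMN}. To prove it, put $\bar\eta=\eta-\E\eta$ and $q=\bar\eta^2-(\kappa_3/\kappa_2)\bar\eta-\kappa_2$. This polynomial has two distinct real roots and is orthogonal to all affine functions. Since $V'$ is strictly convex, $V'$ minus its affine interpolant at these roots has the sign of $q$. Integrating by parts,
\[
0<\E[V'q]=\E[q']=-\kappa_3/\kappa_2,
\]
which proves the claim.

Let $f_1=-\psi(\tau+\lambda)$ and $f_0=-\psi(\tau)$. By the claim, $f_0$, $f_1$ and $f_1-f_0$ are strictly increasing in $\tau$. Strictly increasing functions of one nondegenerate random variable have positive covariance, so
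\[
c_1:=\Var(f_1)\ >\ c_2:=\Cov(f_1,f_0)\ >\ c_3:=\Var(f_0)\ >\ 0.
\]
By conditional independence, the off-diagonal entries of $\Cov(\xi)$ are $c_1$ within $\{1,2\}$, $c_2$ between $\{1,2\}$ and its complement, and $c_3$ within the complement.

Adding $t$ to every $\xi_c$ multiplies $e^{\xi_1+\xi_2}/\sum_ce^{\xi_c}$ by $e^t$. Hence $\sum_c\xi_c$ is Gaussian with variance $k\lambda$ and is independent of the differences $\xi_c-\xi_{c'}$. Every row of $\Cov(\xi)$ therefore sums to $\lambda$. In other words, $\lambda I-\Cov(\xi)$ is the Laplacian of the complete graph with edge weights $c_1,c_2,c_3$. Its eigenvalue on $(1,-1,0,\dots,0)$ is $2c_1+(k-2)c_2$. Its other eigenvalues are $0$, $kc_2$ (if $k\ge3$), and $2c_2+(k-2)c_3$ (if $k\ge4$). All of these are strictly smaller.
\end{proof}

\begin{prop}\label{prop:bottom}
If the means are orthonormal, the smallest eigenvalue of $H(x_*)$ on $\cX$ is simple, with eigenvector $x_*$.
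\end{prop}

\begin{proof}
By symmetry, all $w_{ab}$ have the same value $w$, all $\Sigma_{ab}$ have the same smallest eigenvalue $\omega$, and $m_{ab}\perp\mu_a-\mu_b$. By \eqref{eq:pairs} and Lemma~\ref{lem:cov},
\[
H[u]\ge w\omega\sum_{a<b}\|u^{ab}\|^2=kw\omega\|u\|^2,
\]
with equality if and only if $u^{ab}=t_{ab}(\mu_a-\mu_b)$ for some scalars $t_{ab}$. The identity $u^{ab}+u^{bc}+u^{ca}=0$ forces $t_{ab}=t_{bc}=t_{ca}$. So equality holds exactly for the multiples of $x_*$.
\end{proof}

\section{Analysis of the population matrices: large signal-to-noise ratio}\label{s:large}

Throughout this section $\lambda$ is large, and
\[
\kappa=\lambda^{-1/2}e^{-s_*\lambda}.
\]
Note that $s_*<1/2$. For any matrix $u$ with $\|u\|\le1$, Gaussian concentration gives $\bP(\|uZ\|>3)\le e^{-2\lambda}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\E\big[1+\|uY\|^2;\ \|uY\|>4\big]\lesssim e^{-\lambda}.
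\end{equation}

\subsection{Networks with near-Bayes loss}
We work here in the setting of Section~\ref{s:deep}, which contains that of Section~\ref{s:linear} as the case $D=1$. Let $\pi^*_i$ be the posterior probability of the label $i$.

\begin{lem}\label{lem:Bayes}
For $j=1,2$ we have $\E\sum_i\pi_i^*|\log\pi_i^*|^j\lesssim\kappa$. In particular, $\Phi_*\lesssim\kappa$.
\end{lem}

\begin{proof}
On $[0,1]$ we have $t|\log t|^j\lesssim(t\wedge(1-t))^{3/4}$. Suppose that $a$ maximizes $p_a(Y)$. Then $\bar p\le p_a$, and $\pi_i^*\wedge(1-\pi_i^*)\le\sum_bp_b/p_a$ for every $i$, where $b$ ranges over components labeled differently from $a$. It therefore suffices to bound $\E[e^{-3U/4};U\ge0]$ for $U=\log(p_a/p_b)$ and $Y\sim p_a$. Here $U\sim\cN(v/2,v)$ with $v=\lambda\|\mu_a-\mu_b\|^2\ge\lambda\Delta^2$. Its density at $z$ is at most $C\kappa e^{z/2}$, and the bound follows.
\end{proof}

\begin{prop}\label{prop:super}
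Assume \eqref{eq:nearBayes} with $s>s_*$. For $A\in\{H_{WW},G_{WW}\}$,
\[
A[W]\lesssim\kappa,\qquad\|A\|_\op\|W\|^2\gtrsim\lambda^2\kappa.
\]
Moreover, $\E[\pi_i(1-\pi_i)]\gtrsim\kappa$ and $\E[(y_i-\pi_i)^2]\gtrsim\kappa$ for some label $i$.
\end{prop}

\begin{proof}
Let $J(Y)$ be the Jacobian of the logits with respect to the first-layer preactivations, computed with $g'(0)=0$. Homogeneity gives $JWY=h(Y)$, and the chain rule gives $JW=\nabla_Yh$ almost everywhere. With $z=JuY$,
\begin{equation}\label{eq:blocks}
H_{WW}[u]=\E\sum_i\pi_i(z_i-\pi\cdot z)^2,\qquad G_{WW}[u]=\E\sum_i\pi^*_i(z_i-\pi\cdot z)^2.
\end{equation}

\smallskip\noindent\emph{Upper bound.}
For $u=W$ we have $z=h$, which differs from $\log\pi$ by a multiple of the all-ones vector. Both forms are thus at most $2\E\sum_i(\pi_i+\pi_i^*)\log^2\pi_i$. Put $t_i=\log(\pi_i/\pi_i^*)$ and $\phi_i=\pi_i^*(e^{t_i}-1-t_i)\ge0$, so that $\E\sum_i\phi_i=\Phi-\Phi_*$. If $|t_i|\ge1$, then $\pi_i+\pi_i^*\lesssim\phi_i$. If $|t_i|\le1$, then $\pi_i\le e\pi_i^*$ and $\pi_i^*t_i^2\lesssim\phi_i$. In either case,
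\[
(\pi_i+\pi_i^*)\log^2\pi_i\lesssim\pi_i^*\log^2\pi_i^*+\phi_i(1+\log^2\pi_i).
\]
Also $|\log\pi_i|\le\log k+2\|h\|$ and $\|h\|\le\lambda^p\|WY\|/\|W\|$. Use the last display when $\|WY\|\le4\|W\|$, and \eqref{eq:tail} otherwise. With Lemma~\ref{lem:Bayes}, this gives
\[
A[W]\lesssim\kappa+\lambda^{2p}(e^{-s\lambda}+e^{-\lambda})\lesssim\kappa.
\]

\smallskip\noindent\emph{Lower bound.}
Choose differently labeled components $a,b$ at distance $\Delta$, and let $i$ be the label of $a$. Set $m=(\mu_a+\mu_b)/2$ and $n=(\mu_a-\mu_b)/\Delta$, so that $m\perp n$ and $m\ne0$. Any other mean is at distance at least $\Delta$ from one of $\mu_a,\mu_b$. By the triangle inequality and its equality case, its distance from $m$ is strictly greater than $\Delta/2$.

Write $Y=m+(\tau/\lambda)n+Z'$ with $Z'\perp n$. Let $\Omega$ be the set where $|\tau|\le1$ and the projection of $Z'$ on the span of the means has norm at most $\lambda^{-1/2}$. Uniformly on $\Omega$,
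\[
\pi_i^*=\sigma(\Delta\tau)+o(1),\qquad m\cdot Y=\|m\|^2+o(1).
\]
Under $p_a$, the variables $\tau\sim\cN(\lambda\Delta/2,\lambda)$ and $Z'$ are independent, and the density of $\tau$ is of order $\kappa$ on $[-1,1]$. The constraint on $Z'$ has probability bounded below. Let $\E'$ denote expectation with $\tau$ uniform on $[-1,1]$ and $Z'$ independent and conditioned on its constraint. Then
\begin{equation}\label{eq:box}
\E f\gtrsim\kappa\,\E'f\qquad\text{for all }f=f(Y)\ge0.
\end{equation}
Pinsker's inequality gives $\E(\pi_i-\pi_i^*)^2\le\Phi-\Phi_*=o(\kappa)$, and therefore
\begin{equation}\label{eq:profile}
\E'(\pi_i-\sigma(\Delta\tau))^2=o(1).
\end{equation}
Since $\sigma(\Delta\tau)$ is not constant, the Poincar\'e inequality on $[-1,1]$ yields $\E'(\partial_\tau\pi_i)^2\gtrsim1$.

Now take $u=(Wn)m^T$, for which $\|u\|\le\|W\|$ and $z=(m\cdot Y)\lambda\,\partial_\tau h$. Then
\[
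\pi_i(z_i-\pi\cdot z)=(m\cdot Y)\lambda\,\partial_\tau\pi_i.
\]
Keep only the $i$th term in \eqref{eq:blocks}, and use $\pi_i\le1$ and $\pi_i^*\gtrsim1$ on $\Omega$. By \eqref{eq:box}, $A[u]\gtrsim\kappa\lambda^2$ for both choices of $A$.

The last claims follow from \eqref{eq:box}--\eqref{eq:profile} and the bound $\E(y_i-\pi_i)^2\ge\E[\pi_i^*(1-\pi_i^*)]$.
\end{proof}

\subsection{Above the critical weight decay}
We return to the setting of Section~\ref{s:linear}. Let $\err(x)=\E[1-\pi_y]\le\Phi(x)$. We have $\|y-\pi\|\le\sqrt2(1-\pi_y)$ and $1-\|\pi\|^2\le2(1-\pi_y)$. Together with \eqref{eq:tail}, these give
\begin{equation}\label{eq:upper}
\|\nabla\Phi(x)\|+\|H(x)\|_\op\lesssim\err(x)+e^{-\lambda},\qquad\lambda\|B^A(x)\|_\op\le2\err(x).
\end{equation}
Suppose that $\beta\le e^{-s_1\lambda}$ for a fixed $s_1>0$, and let $x=x(\beta)$. Jensen's inequality gives $\log(1+e^{-x^{ab}\cdot\mu_a})\le k\Phi(x)$, and $\Phi(x)$ is exponentially small by \eqref{eq:path} and Lemma~\ref{lem:Bayes}. Hence
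\begin{equation}\label{eq:margin}
x^{ab}\cdot\mu_a\asymp\lambda\quad(a\ne b),\qquad\|x\|\asymp\lambda.
\end{equation}

\begin{prop}\label{prop:sub}
Fix $0<s_1\le s_2<s_*$. Let $e^{-s_2\lambda}\le\beta\le e^{-s_1\lambda}$, $x=x(\beta)$ and $H=H(x)$. For all $T\ge0$ and all unit vectors $u\in\cX$,
\begin{equation}\label{eq:key}
\frac{|\langle x,u\rangle|}{\|x\|}\lesssim e^{T/2}\Big(\frac{H[u]}{\|H\|_\op}\Big)^{1/2}+e^{-cT}+e^{-\lambda/2}.
\end{equation}
Moreover, $H[x]\gtrsim\lambda\|B^H(x)\|_\op\|x\|^2$.
\end{prop}

\begin{proof}
Write $\err=\err(x)$. By \eqref{eq:grad}, stationarity reads
\begin{equation}\label{eq:stat}
\beta\langle x,u\rangle=\E[(y-\pi)\cdot uY]=\E\sum_{b\ne y}\pi_b\,u^{yb}\cdot Y.
\end{equation}
From \eqref{eq:upper} and \eqref{eq:margin} we get $\beta\lambda\lesssim\err+e^{-\lambda}$. Thus $\err\gtrsim\beta\ge e^{-\lambda/2}$, and $\|H\|_\op\lesssim\err$.

We first show that
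\begin{equation}\label{eq:force}
\beta\|x\|\gtrsim\err.
\end{equation}
Choose $r\in(0,\Delta/2)$ with $(\Delta/2-r)^2/2>s_2$, which is possible because $s_2<s_*$. Given $y$, the variable $X_b=(\mu_y-\mu_b)\cdot Y$ is Gaussian with mean $\|\mu_y-\mu_b\|^2/2$ and variance $\|\mu_y-\mu_b\|^2/\lambda$. For $b\ne y$, the conditional mean of $(r\Delta-X_b)_+$ is therefore at most $Ce^{-\lambda(\Delta/2-r)^2/2}=o(\beta)$. Take $u=x_*$ in \eqref{eq:stat}, and use $\pi_bX_b\ge r\Delta\pi_b-(r\Delta-X_b)_+$. This gives
\[
\beta\langle x,x_*\rangle\ge\lambda\big(r\Delta\err-o(\beta)\big).
\]
Since $\|x_*\|\lesssim\lambda$, \eqref{eq:force} follows.

Next we show that few of the errors are confident ones. Given $y=a$, the margin $U=x^{ab}\cdot Y$ is Gaussian, and by \eqref{eq:margin} the ratio of its mean to its variance is at least some $c>0$. Its density $f$ thus satisfies $f(z-T)\le e^{-cT}f(z)$ for $z\le0$. Since $U<0$ implies $\pi_a\le1/2$, the event $\mathcal B=\{\min_bx^{yb}\cdot Y<-T\}$ has
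\[
\bP(\mathcal B)\lesssim e^{-cT}\err.
\]
Off $\mathcal B$ we have $\pi_y\ge e^{-T}/k$. For any $z\in\R^k$, Cauchy--Schwarz under $\pi$ gives
\[
((y-\pi)\cdot z)^2=\Cov_\pi(y/\pi_y,z)^2\le\frac{1-\pi_y}{\pi_y}\Var_\pi(z).
\]
Apply this in \eqref{eq:stat} off $\mathcal B$, followed by Cauchy--Schwarz under $\E$. On $\mathcal B$ use \eqref{eq:tail}. For a unit vector $u$ we obtain
\[
\beta|\langle x,u\rangle|\lesssim e^{T/2}\big(\err\cdot H[u]\big)^{1/2}+e^{-cT}\err+e^{-\lambda}.
\]
Dividing by \eqref{eq:force} proves \eqref{eq:key} with $\err$ in place of $\|H\|_\op$, and hence \eqref{eq:key} itself. In the version with $\err$, take $u=x/\|x\|$ and $T$ a large constant. This gives $H[x]\gtrsim\err\|x\|^2$, and the last claim follows from \eqref{eq:upper}.
\end{proof}

\subsection{Orthonormal means}
The symmetric group acts on $\cS$ by permuting rows and means simultaneously. The action preserves $\Phi$, and its fixed vectors are the multiples of $x_*$. Hence $\nabla\Phi(\theta x_*)$ is a multiple of $x_*$, and $x_*$ is an eigenvector of $H(\theta x_*)$ and $G(\theta x_*)$. By the same symmetry, $B^A(\theta x_*)$ is a scalar on $\cX$. The function $\theta\mapsto\Phi(\theta x_*)$ is strictly convex and decreases on $[0,1]$. It follows that $x(\beta)=\theta x_*$ for some $\theta\in(0,1]$.

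At $x(\beta)$, let $b^A$ be the value of $B^A$, and let $r^Ab^A$ be the eigenvalue of $A$ on $x_*$. Set $s_H=1/4$ and $s_G=3/16$.

\begin{prop}\label{prop:ratios}
Let $A\in\{H,G\}$. If $e^{-s_2\lambda}\le\beta\le e^{-s_1\lambda}$ with fixed $0<s_1\le s_2<s_A$, then $r^A\gtrsim\lambda$. If $\beta\le e^{-s\lambda}$ with fixed $s>s_A$, then $r^A\lesssim1/\lambda$.
\end{prop}

\begin{proof}
Write $x=x(\beta)=\theta x_*$. By \eqref{eq:margin}, $\|x\|\asymp\lambda$ and $\theta\gtrsim1$.

For $H$, the first claim is part of Proposition~\ref{prop:sub}. For the second, \eqref{eq:path} shows that \eqref{eq:nearBayes} holds with $p=2$ and a slightly smaller $s$. Proposition~\ref{prop:super} then gives $H[x]\lesssim\kappa$ and $\lambda b^H\gtrsim\kappa$, so $r^H=H[x]/(b^H\|x\|^2)\lesssim1/\lambda$.

For $G$, we first locate $\theta$. Each margin $U_b=x^{yb}\cdot Y$, $b\neq y$, has the law of $U\sim\cN(\theta\lambda,2\theta^2\lambda)$. Tilting this law by $e^{-jU}$ moves its mean to $\theta\lambda(1-2j\theta)$. For $\theta\le1/2$ it follows that $\E[e^{-U};U\ge0]\ge\frac12\E e^{-U}$, and so
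\[
\Phi(\theta x_*)=\E\log\Big(1+\sum_{b\ne y}e^{-U_b}\Big)\asymp\E e^{-U}=e^{-\lambda\theta(1-\theta)}.
\]
Note that $\theta(1-\theta)=3/16$ at $\theta=1/4$. In the first case of the proposition, $\Phi(x)\ge\err(x)\gtrsim\beta$, as in the proof of Proposition~\ref{prop:sub}. Monotonicity of $\Phi$ along the ray then gives $\theta\le1/4-c$. In the second case, $\Phi(x)\lesssim\kappa+\beta\lambda^2$ gives $\theta\ge1/4+c$.

Let $U_{\min}=\min_{b\ne y}U_b$ and $I=\E[1\wedge e^{-2U}]$. Since $\|y-\pi\|\asymp1-\pi_y\asymp1\wedge e^{-U_{\min}}$, we have $\lambda b^G\asymp\E(1-\pi_y)^2\asymp I$. Therefore
\[
r^G\asymp\frac{G[x]}{\lambda I},\qquad G[x]=\E\Big(\sum_{b\ne y}\pi_bU_b\Big)^2.
\]

Suppose $\theta\le1/4-c$. Under the tilt by $e^{-2U}$, the mean of $U$ is at least $2c'\lambda$ for some $c'>0$, and its variance is at most $2\lambda$. So $\E[e^{-2U};U<c'\lambda]=o(I)$, and the event $\{U_{\min}<c'\lambda\}$ contributes $o(I)$ to $\E(1-\pi_y)^2$. On its complement, $\sum_b\pi_bU_b\ge c'\lambda(1-\pi_y)$. Thus $G[x]\gtrsim\lambda^2I$.

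Suppose $\theta\ge1/4+c$. As $\pi_b\le1\wedge e^{-U_b}$, we have $G[x]\lesssim\E[U^2(1\wedge e^{-2U})]$. The density of $U$ is
\[
f(z)=f(0)\exp\Big(\frac z{2\theta}-\frac{z^2}{4\theta^2\lambda}\Big),\qquad\text{with}\quad\frac12\le\frac1{2\theta}\le2-c'.
\]
Integrating gives $G[x]\lesssim f(0)\lesssim I$.
\end{proof}

\section{Analysis of the SGD trajectories}\label{s:SGD}

In this section and the next, $\lambda$ and $\beta$ are fixed, and constants may depend on them. Convexity lets us compare the SGD directly with gradient descent.

\begin{lem}\label{lem:SGD}
For every $R$ there is $\gamma>0$, and for every $\eta\in(0,1)$ there is $c_0>0$, with the following property. Fix $T$ and let $\delta\le c_0/d$. Let $z_{\ell+1}=z_\ell-\delta\nabla\Phi_\beta(z_\ell)$ be a deterministic sequence in $\cX$ with $\|z_\ell\|\le R$ for $\ell\le T/\delta$. If $\|x_0\|\le R$, then with probability $1-o_d(1)$,
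\[
\|x_\ell-z_\ell\|^2\le e^{-\gamma\delta\ell}\|x_0-z_0\|^2+\eta\qquad\text{for all }\ell\le T/\delta.
\]
\end{lem}

\begin{proof}
Let $D_\ell=\|x_\ell-z_\ell\|^2$, and stop at the first time $D_\ell>4R^2+1$. Before that time, $\|x_\ell\|\le3R+1$. We have
\[
D_{\ell+1}-D_\ell=-2\delta\langle x_\ell-z_\ell,\zeta_\ell\rangle+\delta^2\|\zeta_\ell\|^2,\qquad\zeta_\ell=\nabla L(x_\ell;y^{\ell+1},Y^{\ell+1})+\beta x_\ell-\nabla\Phi_\beta(z_\ell).
\]
Recall that $\|\nabla L\|\le\sqrt2\|Y\|$ and $|\langle\nabla L,u\rangle|\le\sqrt2\|uY\|$. By Lemma~\ref{lem:convex}, with $\gamma=\gamma_{3R+1}$, the increment has conditional mean at most $-\gamma\delta D_\ell+C\delta^2d$. Its conditional variance is at most $C(\delta^2+\delta^4d^2)\le C'\delta^2$.

Let $N_\ell$ be the stopped martingale formed by the centered increments. Doob's inequality gives $\E\max_{\ell\le T/\delta}N_\ell^2\le4C'T\delta\to0$. Solving the recursion and summing by parts, we get, up to and including the stopping time,
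\[
D_\ell\le(1-\gamma\delta)^\ell D_0+C\delta d/\gamma+2\max_{j\le\ell}|N_j|.
\]
For small $c_0$ this is the claimed bound, and it shows that the stopping time is not reached.
\end{proof}

\section{Concentration of Hessian and G-matrices}\label{s:conc}

The following estimate is uniform on a small ball, so no independence between the SGD and the $M$ samples is needed.

\begin{lem}\label{lem:conc}
For every $\varepsilon>0$ there are $\eta,\alpha_0>0$ such that the following holds for any deterministic $\bar x\in\cX$ and $M\ge\alpha_0d$. With probability $1-o_d(1)$, for $A\in\{H,G\}$,
\[
\sup_{\|x-\bar x\|\le\eta}\Big(\|\widehat A(x)-A(\bar x)\|_\op+\|B^A(x)-B^A(\bar x)\|_\op\Big)\le\varepsilon.
\]
\end{lem}

\begin{proof}
Let $\widehat\E$ denote the sample average. We have $\widehat A(x)[u]=\widehat\E\big[\Gamma(xY,y)[uY]\big]$, where the $k\times k$ matrix $\Gamma$ is bounded, and is Lipschitz in its first argument. The bound on $B^A=\lambda^{-1}\E\Gamma\otimes I_d$ follows at once.

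Let $\mathcal U$ be a $1/4$-net of the unit sphere of $\cX$ with at most $9^{kd}$ points. For unit $u$, the variables $\|uY\|$ are uniformly sub-Gaussian. Given $\varepsilon'>0$, choose $Q$ such that $\E(2\|uY\|-Q)_+^2\le\varepsilon'/2$ for all such $u$. For large $\alpha_0$, Bernstein's inequality \cite{Ver} and a union bound show that with probability $1-o_d(1)$, for all $u\in\mathcal U$,
\[
|\widehat A(\bar x)[u]-A(\bar x)[u]|\le\varepsilon',\qquad\widehat\E\|uY\|^2\le C,\qquad\widehat\E(2\|uY\|-Q)_+^2\le\varepsilon'.
\]
The first bound implies $\|\widehat A(\bar x)-A(\bar x)\|_\op\le2\varepsilon'$. The unit ball lies in the convex hull of $2\mathcal U$. By convexity, the other two bounds therefore imply $\widehat\E\|uY\|^2\le4C$ and $\widehat\E(\|uY\|-Q)_+^2\le\varepsilon'$ for every unit $u$.

For $a,b\ge0$ one has $(1\wedge a)b^2\le2Qab+4(b-Q)_+^2$. Taking $a=\|(x-\bar x)Y\|$ and $b=\|uY\|$ gives
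\[
|\widehat A(x)[u]-\widehat A(\bar x)[u]|\le C'(Q\eta+\varepsilon').
\]
It remains to choose $\varepsilon'$ small, and then $\eta$ small.
\end{proof}

\section{Proofs of main theorems}\label{s:proofs}

Apply Lemma~\ref{lem:SGD} with $z_\ell\equiv x(\beta)$, and Lemma~\ref{lem:conc} with $\bar x=x(\beta)$. For every $\varepsilon'>0$, at the end of training,
\begin{equation}\label{eq:transfer}
\|x_\ell-x(\beta)\|+\|\widehat A(x_\ell)-A(x(\beta))\|_\op+\|B^A(x_\ell)-B^A(x(\beta))\|_\op\le\varepsilon'.
\end{equation}
The norms and eigenvalues of the population objects do not depend on $d$, so $\varepsilon'$ may be chosen small relative to all of them and to their gaps.

\subsection{Training without weight decay}

\begin{proof}[Proof of Theorems~\ref{thm:bottom} and~\ref{thm:half}]
Here $x(0)=x_*$, and by \eqref{eq:HG} the two population matrices coincide. Theorem~\ref{thm:bottom} follows from Proposition~\ref{prop:bottom} and \eqref{eq:transfer}, by Weyl's inequality and the Davis--Kahan theorem. The first part of Theorem~\ref{thm:half} follows from Proposition~\ref{prop:signature}, \eqref{eq:transfer} and Weyl's inequality, since $B^H(x_*)$ is positive definite on $\cX$. The second part follows from Lemma~\ref{lem:rotation} and the law of inertia.
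\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
By \eqref{eq:pairs}, $H_{cc}(x_*)=w\sum_{b\ne c}(m_{cb}^{\otimes2}+\Sigma_{cb})$, where $\|\Sigma_{cb}\|_\op\le1/\lambda$. Proposition~\ref{prop:super} gives $w\gtrsim\lambda^{-1/2}e^{-\lambda/4}$. For distinct $a,b,c$,
\[
\E[\pi_a\pi_b\pi_c]\le\E(\pi_a\pi_b\pi_c)^{1/3}=\frac1k\int(p_ap_bp_c)^{1/3}=\frac1ke^{-\lambda/3}=o(w).
\]
By \eqref{eq:mean} and symmetry, $m_{cb}=(\mu_c+\mu_b)/2+o(1)$. So $H_{cc}$ has $k-1$ eigenvalues of order $w$, and their eigenspace converges to $E=\Span(\mu_c+\mu_b:b\ne c)$.

Orthogonally to the means, $H_{cc}$ equals $(k-1)w/\lambda$. Its one remaining eigenvalue is strictly smaller than this. To see that, apply Lemma~\ref{lem:BL} to a vector in the span of the means that is orthogonal to every $m_{cb}$. By \eqref{eq:transfer}, the $k$th eigenvector of $\widehat A_{cc}(x_\ell)$ is thus almost orthogonal to the means, and hence to $x_\ell^c$.

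It remains to compute $\rho(x_*^c,E)$. Within the span of the means, the normal to $E$ is $\mu_c-\sum_{b\ne c}\mu_b$. Its squared cosine with $x_*^c$ is $4(k-1)/k^2$, so $\rho(x_*^c,E)=1-2/k$.
\end{proof}

\subsection{The transitions}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $s<s_*$, and take $T=\frac14\log\lambda$ in \eqref{eq:key}. By \eqref{eq:transfer}, the same inequality holds for $x_\ell$ and $\widehat H=\widehat H(x_\ell)$, with a larger constant. A unit vector $u\perp\Etop(\widehat H)$ has $\widehat H[u]\le\lambda^{-1/2}\|\widehat H\|_\op$. For such $u$,
\[
|\langle x_\ell,u\rangle|\lesssim(\lambda^{-1/8}+\lambda^{-c/4})\|x_\ell\|,
\]
which proves (1). Proposition~\ref{prop:sub} also gives $\|B^H\|_\op\lesssim\|H\|_\op/\lambda$.

Let $s>s_*$. By \eqref{eq:path}, Proposition~\ref{prop:super} applies to $W=x(\beta)$. It gives $A[W]\lesssim\lambda^{-2}\|A\|_\op\|W\|^2$, and by \eqref{eq:transfer} the same holds for $x_\ell$ and $\widehat A(x_\ell)$. Now (2) follows from the general bound
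\begin{equation}\label{eq:Markov}
\rho(v,\Etop(A))^2\le\lambda^{1/2}\frac{A[v]}{\|A\|_\op\|v\|^2}.
\end{equation}
Proposition~\ref{prop:super} and \eqref{eq:path} also give $\|A\|_\op\gtrsim\kappa$, while $\lambda\|B^A\|_\op\le2\Phi(x(\beta))\lesssim\kappa$ by \eqref{eq:upper}. In both cases, the last claim of the theorem follows because $A=B^A$ on $\cS^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
For $\beta=e^{-s\lambda}$, combine Proposition~\ref{prop:ratios} with \eqref{eq:transfer}.

For the last statement, note that the gradient flow of $\Phi$ from the origin has the form $\theta_tx_*$. By convexity, $\theta_t\in[0,1)$ is increasing and concave. For $t>0$, the flow equation says that $\theta_tx_*=x(\beta_t)$, where $\beta_t=\dot\theta_t/\theta_t$. Concavity gives $\beta_t\le1/t$.

For a lower bound on $\beta_t$, let $\Psi_t=\Phi(\theta_tx_*)+e^{-\lambda}$. By \eqref{eq:upper}, $\dot\Psi_t\ge-C\Psi_t^2$, so $\Psi_t\gtrsim1/t$ for $t\ge1$. On the other hand, $\Psi_t\lesssim\kappa+\beta_t\lambda^2$ by \eqref{eq:path}. At $t=e^{s\lambda}$ we thus have $\beta_t\le e^{-s\lambda}$ for every $s$, and $\beta_t\gtrsim\lambda^{-2}e^{-s\lambda}$ if $s<1/4$. Proposition~\ref{prop:ratios} therefore gives the stated table at $x(\beta_t)$.

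Gradient descent from the origin is the Euler scheme for the scalar equation defining $\theta_t$, and it converges on $[0,t]$ as $\delta\to0$. Lemma~\ref{lem:SGD}, with zero weight decay and $z_0=x_0=0$, and Lemma~\ref{lem:conc} now give \eqref{eq:transfer} at step $\lfloor t/\delta\rfloor$, with $x(\beta_t)$ in place of $x(\beta)$.
\end{proof}

\subsection{Multilayer networks}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The general statement follows from Proposition~\ref{prop:super} and \eqref{eq:Markov}.

For the XOR mixture, $s_*=1/4$. With $Y_1=\mu\cdot Y$ and $Y_2=\nu\cdot Y$, the Bayes logit is $f_*=\log\cosh\lambda Y_1-\log\cosh\lambda Y_2$. The function $f_0=\lambda(|Y_1|-|Y_2|)$ is realized by four neurons with $\|v\|^2+\|W\|^2=8\lambda$. Set $r=|Y_1|\wedge|Y_2|$, and let $\varphi$ be the density of $\cN(0,I_d/\lambda)$. Then
\[
|f_0-f_*|\le e^{-2\lambda r}\le1,\qquad\bar p\,\sigma'(f_*)\le e^{-\lambda/2}\varphi\cosh(\lambda r).
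\]
By Taylor expansion, the excess loss of $f_0$ is at most $C\,\E[\sigma'(f_*)(f_0-f_*)^2]\lesssim e^{-\lambda/2}$. Comparing with $f_0$ and using $s\le1/2$, every global minimizer satisfies
\[
\Phi-\Phi_*+\tfrac12e^{-s\lambda}(\|v\|^2+\|W\|^2)\lesssim\lambda e^{-s\lambda}.
\]
Thus \eqref{eq:nearBayes} holds with $p=2$ and any exponent in $(1/4,s)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arj} Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
\bibitem{AMS} K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem{BGHJ} G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath. Spectral alignment of stochastic gradient descent for high-dimensional classification tasks. arXiv:2310.03010, 2023.
\bibitem{BGHJ2} G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath. Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions. arXiv:2502.15655, 2025.
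\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.
\bibitem{CLM} H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
\bibitem{EMN} R. S. Ellis, J. L. Monroe, and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.} 46:167--182, 1976.
\bibitem{GRD} G. Gur-Ari, D. A. Roberts, and E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.
\bibitem{KBH} F. Kunstner, L. Balles, and P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. \emph{NeurIPS}, 2019.
\bibitem{LK} F. Liao and A. Kyrillidis. Understanding the subspace stabilization of the Hessian and gradient covariance matrix. arXiv:2609.31983, 2026.
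\bibitem{LM} Z. Liao and M. W. Mahoney. Hessian eigenspectra of more realistic nonlinear models. arXiv:2103.01519, 2021.
\bibitem{Papyan} V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. arXiv:2008.11865, 2020.
\bibitem{SBAD} M. Sabanayagam, F. Behrens, U. Adomaityte, and A. Dawid. Unveiling the Hessian's connection to the decision boundary. arXiv:2306.07104, 2023.
\bibitem{Sagun} L. Sagun, U. Evci, V. U. G\"uney, Y. Dauphin, and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
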